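# Confidence intervals for a latent correlation from a few independent laboratories, under unknown dependence between genes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how precisely the squared correlation between mRNA and protein levels can be known when the errors of a laboratory may be dependent across genes in any way. We assume that laboratories err independently of one another, and that each responds linearly to the true levels with an unknown offset and scale. Let $K$ and $J$ laboratories measure the two responses on $N$ genes, and put $m=\min(K,J)$ and $p_K=(K+2)2^{-K}$.

For centrally symmetric errors, the range of Spearman's attenuation-corrected estimates covers the truth with probability at least $(1-p_K)(1-p_J)$, for every $N$. No consistent interval can guarantee more than $1-p_m$.

For normal errors with a known bound on the noise-to-signal ratio, intervals that are valid under all dependence can shrink at every confidence level if and only if $m\ge3$. For fixed $K,J$, large $N$ and small error probability $\alpha$, their optimal radius when genes happen to be independent is of order $\alpha^{-1/\nu}N^{-1/2}$, where $\nu=\min(m-2,m/2)$. Under known tail and parameter bounds, the intervals extend to logistic non-ignorable missing data.

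**Keywords:** inter-laboratory comparisons; correction for attenuation; dependent genes; finite-sample inference; degrees of freedom

## 1 Introduction

We study the problem of attaching a credible error bar to the correlation between two quantities that are seen only through noisy, genome-wide measurements. Franks, Csárdi, Drummond and Airoldi (2015) combined 27 yeast data sets and estimated the correlation between mRNA and protein levels at $0.82\pm0.01$. They concluded that regulation after transcription matters less than had been believed.

That error bar treats some 5,300 genes as independent. But a small difference in growth conditions or protocol moves many genes together. When Franks et al. simulated such dependence, the coverage of their 95% interval fell as low as 28% (their Table 5). Efron (2009) describes a study in which dependence reduces 20,426 genes to an effective sample size of about 17. One cannot repair the interval by estimating the dependence, because each laboratory supplies a single draw of its own $N$-dimensional effect.

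Existing methods do not cover this situation. Intervals for corrected correlations, such as those of Moss (2019), assume independent units. Li (2022) obtains a $t$ test for a zero mean vector from as few as three replicates, but it is asymptotic in the dimension and excludes dominant eigenvalues. Kim and Ramdas (2024) allow any dimension but need many replicates. Methods for a few heterogeneous clusters treat linear or approximately normal estimators (Ibragimov and Müller 2010; Hansen 2026). Here the estimator is a ratio of quartic forms, and products of laboratory errors can keep it far from normal, as happens under two-way clustering (Menzel 2021).

The closest idea is to use the range of several estimates as an interval (Hartigan 1969; Kuchibhotla, Balakrishnan and Wasserman 2024). The method of Kuchibhotla et al. needs independent estimates and a bound on their median bias. Even without median bias, a 95% range would take six estimates from disjoint sets of laboratories, hence twelve laboratories per response.

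### 1.1 Contributions of this work

Throughout, laboratories are independent and respond linearly, and nothing is assumed about the strength or pattern of dependence between genes.

First, for symmetric errors, we show that the range of all the overlapping four-laboratory estimates is a finite-sample confidence interval. It needs no tuning and no moments. Its error bound is within a factor of two of the best possible for a consistent interval. Nine laboratories per response suffice for 95% confidence, and eight are necessary.

Second, for normal errors and a wider class of unimodal errors, with a known noise bound, we determine the cost of higher confidence. Two laboratories per response identify the correlation, but three are needed for a shrinking error bar. From three on, the optimal radius grows with the confidence level like a Student quantile on $\min(m-2,m/2)$ degrees of freedom. This result is sharp up to constants, which we have not evaluated.

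Third, under known tail and parameter bounds, we carry both intervals over to the logistic missing data mechanism of Franks et al.

## 2 Methods

### 2.1 A model with unrestricted dependence between genes

Laboratories $1,\dots,K$ measure mRNA and laboratories $K+1,\dots,K+J$ measure protein, with $m=\min(K,J)\ge2$. After its replicates are averaged, laboratory $k$ reports

$$X_k=\mu_k\mathbf 1+G_kL_{c[k]}+E_k\in\mathbb R^N, \tag{1}$$

where $c[k]\in\{1,2\}$ is its response. The true profiles $L_1,L_2$ are fixed non-constant vectors. They are unknown, as are the offsets $\mu_k$ and the scales $G_k>0$. The errors $E_k$ are independent across laboratories. Their laws may differ, and may depend on the profiles. The data are complete until Section 3.4.

The estimand $\rho$ is the squared Pearson correlation of $L_1$ and $L_2$ across the $N$ genes. It is the fraction of the variance in protein levels that mRNA levels explain linearly.

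Our intervals use only sample correlations. To analyze them we may therefore center and rescale each $X_k$, which gives the *standardized form*

$$X_k=u+e_k\quad(k\le K),\qquad X_j=v+e_j\quad(j>K), \tag{2}$$

with $\|u\|=\|v\|=1$ and $\rho=\langle u,v\rangle^2$.

**2.1.1 Error classes.** We use three nested classes of models, $\mathcal G_B\subset\mathcal U_B\subset\mathcal S$.

- In $\mathcal S$, each $E_k$ has the same law as $-E_k$.
- In $\mathcal U_B$, each error law is a mixture of symmetric log-concave laws, and $\mathbb E\|e_k\|^2\le B^2$ for a known $B$.
- In $\mathcal G_B$, the errors are centered normal and satisfy the same bound. Their covariance matrices are otherwise arbitrary.

The bound says that signal accounts for at least a fraction $1/(1+B^2)$ of each laboratory's expected variance across genes. An interval has *level $1-\alpha$ over a class* if it contains $\rho$ with probability at least $1-\alpha$ in every model of that class.

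**2.1.2 A reference model.** We compare valid intervals by their behavior when genes are in fact independent. Under $P_\theta$, the pairs $(L_{i1},L_{i2})$ are independent standard bivariate normal with correlation $\psi$, the offsets vanish, and $E_k\sim\mathcal N(0,\xi_kI_N)$ independently of the profiles. This is the complete-data model of Franks et al. with replicates averaged. The parameter $\theta=(\psi,G,\xi)$ ranges over

$$\Theta_B=\{0<|\psi|<1,\ G_k>0,\ 0<\xi_k<B^2G_k^2\}.$$

Let $U$ be a nonempty open set with compact closure in $\Theta_B$. A sequence of intervals $I=I_N$ is *consistent on $U$* if $P_\theta(I\subset[\psi^2-\ell,\psi^2+\ell])\to1$ for all $\ell>0$ and $\theta\in U$. Its *radius on $U$* is

$$\ell_N(I,U)=\inf\Big\{\ell:\ P_\theta\big(I\subset[\psi^2-\ell,\psi^2+\ell]\big)\ge\tfrac12\ \text{ for all }\theta\in U\Big\}.$$

### 2.2 Inference via Spearman's correction

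Let $r_{kl}$ be the sample correlation of laboratories $k$ and $l$, set to zero if undefined. Two mRNA laboratories $k\ne l$ and two protein laboratories $j\ne h$ give a version of the corrected estimate of Spearman (1904):

$$\hat\rho_{kl,jh}=\frac{r_{kj}r_{lh}+r_{kh}r_{lj}}{2\,r_{kl}\,r_{jh}}. \tag{3}$$

Our first interval is the range of all these estimates,

$$H=[\min\hat\rho,\ \max\hat\rho].$$

If some correlation between laboratories measuring the same response is not positive, we set $H=[0,1]$.

Our second interval widens $H$ in proportion to the lack of fit. Define the largest tetrad difference

$$D=\max|r_{kl}r_{k'j}-r_{k'l}r_{kj}|.$$

The maximum is over distinct $k,k',l$ measuring either one response and $j$ measuring the other. Put $\kappa=1/(2+2B^2)$, and for $t>0$ let

$$H_t=[\min\hat\rho-tD,\ \max\hat\rho+tD].$$

If some within-response correlation is below $\kappa$, we set $H_t=[0,1]$. Both intervals are intersected with $[0,1]$. Lack of fit has been used to calibrate uncertainty before, under specific random perturbation models (Wu and Browne 2015; Jeong and Rothenhäusler 2025).

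## 3 Theory

We first treat symmetric errors, then the width of the intervals, then the cost of arbitrary confidence. Two extensions follow. The lower bounds apply to all intervals computed from the complete data, including randomized ones. Proofs are in the Appendix.

### 3.1 Coverage under symmetric errors

**Theorem 1.** *Let $p_K=(K+2)2^{-K}$.*

*(a) For every $N$ and every model in $\mathcal S$,*

$$\Pr(\rho\in H)\ge(1-p_K)(1-p_J).$$

*(b) If a sequence of intervals has level $1-\alpha$ over $\mathcal S$ and is consistent on some $U$, then $\alpha\ge p_m$.*

The estimates (3) are biased and strongly dependent. Part (a) holds because, on any pair of laboratories, the four ways of reversing the signs of the errors cannot all push the estimate in the same direction. The Sauer–Shelah lemma then limits the number of sign patterns for which every pair errs in that direction.

### 3.2 Adaptation to the dependence

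In the standardized form, let $s^2=\max_{k,l}\operatorname{Var}\langle X_k,X_l\rangle$, with $k=l$ included.

**Proposition 1.** *Consider a model in $\mathcal S$ with $\mathbb E\|e_k\|^2\le B^2$ for all $k$. With probability at least $1-\beta$, every point of $H$ is within $Cs/\sqrt\beta$ of $\rho$, and every point of $H_t$ is within $C(1+t)s/\sqrt\beta$. The constant depends only on $K,J,B$.*

For normal errors $e_k$ with covariance matrices $\Delta_k$,

$$s^2\le4\max_k\big(u'\Delta_ku+v'\Delta_kv+\operatorname{tr}\Delta_k^2\big).$$

Thus $s^{-2}$ acts as an effective number of genes, and the intervals adapt to it without knowing it. Under $P_\theta$, both $s$ and $\rho-\psi^2$ are $O_P(N^{-1/2})$, uniformly on $U$. Hence $H$ is consistent, and

$$\ell_N(H_t,U)\le C_U(1+t)N^{-1/2}. \tag{4}$$

### 3.3 Degrees of freedom under unimodal errors

**Theorem 2.** *Let $\nu=\nu(m)=\min(m-2,\,m/2)$.*

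*(a) If $m\ge3$, there is a constant $C=C(K,J,B)$ such that, for every $N$, every model in $\mathcal U_B$ and every $t>0$,*

$$\Pr(\rho\notin H_t)\le Ct^{-\nu}.$$

*With $t=(C/\alpha)^{1/\nu}$, the interval $H_t$ therefore has level $1-\alpha$ over $\mathcal U_B$, and $\ell_N(H_t,U)\le C_U'\,\alpha^{-1/\nu}N^{-1/2}$.*

*(b) If $m\ge3$, then for each $U$ there are $c_U,\alpha_U>0$ with the following property. For $\alpha\le\alpha_U$, every sequence of intervals of level $1-\alpha$ over $\mathcal G_B$ satisfies*

$$\liminf_{N\to\infty}\sqrt N\,\ell_N(I,U)\ge c_U\,\alpha^{-1/\nu}.$$

*(c) If $m=2$ and $\alpha<1/2$, every sequence of intervals of level $1-\alpha$ over $\mathcal G_B$ satisfies $\liminf_N\ell_N(I,U)>0$, for each $U$. This remains true if coverage is required only when all laboratories share one error covariance matrix up to scale.*

Student quantiles on $\nu$ degrees of freedom grow like $\alpha^{-1/\nu}$, so we call $\nu$ the degrees of freedom of the design. For $m=2,3,4,5,6$ it equals $0,1,2,2.5,3$.

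The value $m/2$ has a simple source. Suppose the errors nearly cancel one component of the true profile, so that each laboratory retains a fraction $\sqrt\varepsilon$ of it. This can have probability of order $\varepsilon^{m/2}$. Every covariance then retains only a fraction $\varepsilon$, and the laboratories agree closely on a wrong answer.

### 3.4 Non-ignorable missing data

Let $O_{ik}$ indicate that the raw value $X_{ik}$ in (1) is observed. As in Franks et al., the indicators are independent given the complete data, with

$$\Pr(O_{ik}=1\mid X)=\pi_{\eta_k}(X_{ik}),\qquad \pi_\eta(x)=\frac1{1+\exp(\eta^0+\eta^1x)}, \tag{5}$$

where the $\eta_k$ are unknown.

**Theorem 3.** *Assume (5). Suppose that, for a known $\Lambda$ and all $k$,*

$$\|\eta_k\|\le\Lambda,\qquad N^{-1}\sum_i\mathbb E\exp(X_{ik}^2/\Lambda^2)\le2.$$

*Let $I$ be the complete-data interval $H$ or $H_t$, and let $\beta>0$. There is an interval $\tilde I$, computed from the observed data, such that $\Pr(\tilde I\supset I)\ge1-\beta$ for every $N$ and any dependence between genes. Under $P_\theta$ with $\theta\in\Theta_B$, all points of $\tilde I$ are within $O_P(N^{-1/2})$ of $\psi^2$.*

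The coverage bounds in Theorems 1(a) and 2(a) thus lose at most $\beta$.

### 3.5 More than two responses

The argument for Theorem 1(a) also gives tests of other hypotheses about a latent covariance matrix.

**Proposition 2.** *Suppose response $c$ is measured by $K_c$ laboratories, all laboratories are independent, and each reports a vector distributed symmetrically about a multiple of its profile $u_c$. Let $\Phi$ be a multilinear function with $d_c\le K_c$ arguments assigned to response $c$, and suppose $\Phi$ vanishes at the profiles. The probability that $\Phi$ is positive at every choice of distinct laboratories is at most*

$$1-\prod_c\Pr\{\mathrm{Bin}(K_c,\tfrac12)\ge d_c\}.$$

For example, $\langle x,z\rangle\langle y,\tilde y\rangle-\langle x,y\rangle\langle\tilde y,z\rangle$ tests for zero partial correlation of mRNA and protein given ribosome occupancy.

## 4 Results

Table 1 evaluates Theorems 1 and 2 for several designs.

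**Table 1.** Coverage under symmetric errors, and degrees of freedom over $\mathcal G_B$ and $\mathcal U_B$.

| $(K,J)$ | Guaranteed by $H$ | Ceiling for consistent intervals | $\nu$ |
|---|---|---|---|
| (3, 2) | 0% | 0% | 0 |
| (3, 3) | 14.0% | 37.5% | 1 |
| (7, 7) | 86.4% | 93.0% | 3.5 |
| (8, 8) | 92.3% | 96.1% | 4 |
| (9, 9) | 95.7% | 97.9% | 4.5 |
| (16, 11) | 99.33% | 99.37% | 5.5 |

The last row is the design of Franks et al., if their data sets are taken to be independent. There the guarantee for $H$ is within 0.03 percentage points of the ceiling. The first row corresponds to the three mRNA technologies and two protein technologies of their Section 4.4, if technologies are taken as the independent units.

With more than nine laboratories per response, one may sum them within nine prespecified groups. The sums again satisfy (1), so $H$ keeps its 95.7% guarantee while using less noisy inputs.

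## 5 Discussion

Independence between laboratories can replace independence between genes as the basis for inference. The main assumption that remains is that each laboratory's error is symmetric about zero. A gene-specific bias common to all laboratories measuring a response is indistinguishable from the profile, and is counted as part of it.

The results have three limitations. Theorem 1 leaves a factor of at most two in the error probability, so it does not decide whether 95% is attainable at $K=J=8$. Our proof gives a large constant in Theorem 2(a), so that theorem settles the optimal order but does not supply a practical critical value. In Theorem 3, coverage holds under any dependence, while the rate is proved only under the reference model.

### 5.1 Substantive conclusions

We have not reanalyzed the yeast data. Under our assumptions, a collection of that size supports a shrinking interval with better than 99% coverage, however the genes are coupled. If instead the dominant errors belong to technologies and may be arbitrarily dependent across genes, two protein technologies cannot support a shrinking error bar at conventional levels. Measuring more genes does not help in that case, but for normal errors with a known noise bound, a third independent technology does.

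## A Proofs

Sections A.1–A.3 use the standardized form (2). For two laboratories measuring the same response, with $\langle X_k,X_l\rangle>0$, put

$$Q_{kl}=\frac{X_kX_l'+X_lX_k'}{2\langle X_k,X_l\rangle}.$$

Then $\hat\rho_{kl,jh}=\operatorname{tr}(Q_{kl}Q_{jh})$. For symmetric $A$ we have $\operatorname{tr}(Q_{kl}A)=X_k'AX_l/\langle X_k,X_l\rangle$. For a protein pair, write $\rho_{jh}=u'Q_{jh}u$.

### A.1 Theorem 1(a) and Proposition 2

A family $F\subset\{\pm1\}^n$ *shatters* a set of coordinates if its restrictions to that set include every sign pattern. Every $F$ shatters at least $|F|$ sets, counting the empty set (Pajor 1985). In particular, a family that shatters no pair has at most $n+1$ members (Sauer 1972; Shelah 1972).

**Lemma 1.** *Let $\Phi$ be a symmetric bilinear form with $\Phi(u,u)=0$. In any model in $\mathcal S$, the probability that the numbers $\Phi(X_k,X_l)$, $k<l\le K$, are all positive or all negative is at most $p_K$.*

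*Proof.* Multiplying the errors by independent random signs leaves their law unchanged. So fix the errors and count the patterns $\sigma\in\{\pm1\}^K$. Let $F_+$ and $F_-$ contain the patterns for which all the numbers $\Phi(u+\sigma_ke_k,u+\sigma_le_l)$ are positive or negative, respectively.

For each pair, the four possible values average to $\Phi(u,u)=0$. Neither family can therefore shatter a pair, and each has at most $K+1$ members. If one of them has at most one member, the total is at most $K+2$.

Suppose both have at least two members. A member of $F_+$ and a member of $F_-$ agree in at most one coordinate. Thus $F_+$ lies in the Hamming ball of radius one about $-\sigma$, for every $\sigma\in F_-$. Two distinct such balls share at most two points, so $|F_+|\le2$. Likewise $|F_-|\le2$, and the total is at most $4\le K+2$. ∎

*Proof of Theorem 1(a).* Apply Lemma 1 to the protein laboratories with

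$$\Phi(x,y)=\langle x,u\rangle\langle y,u\rangle-\rho\langle x,y\rangle,$$

which vanishes at $(v,v)$. With probability at least $1-p_J$, either some protein correlation is not positive, so that $H=[0,1]$, or $\rho$ lies in the range of the $\rho_{jh}$.

In the second case some convex combination $A$ of the $Q_{jh}$ has $u'Au=\rho$. It depends only on the protein data. Condition on those data, and apply Lemma 1 to the mRNA laboratories with $\Phi(x,y)=x'Ay-\rho\langle x,y\rangle$. With conditional probability at least $1-p_K$, either $H=[0,1]$ or $\rho$ lies in the range of the numbers $\operatorname{tr}(Q_{kl}A)$. Each of these is a convex combination of the estimates (3), so $\rho\in H$. ∎

*Proof of Proposition 2.* Fix the errors, and let $F$ be the family of sign patterns that make every value positive. By multilinearity, each value averages to zero over the signs of the laboratories it involves. So $F$ shatters no set that contains at least $d_c$ laboratories of every response $c$. The remaining sets form the stated fraction of all sets, and Pajor's lemma applies. ∎

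### A.2 Proposition 1

Put $\varepsilon=(K+J)s/\sqrt\beta$. By Chebyshev's inequality, with probability at least $1-\beta$ every inner product is within $\varepsilon$ of its mean. The means are $1$ within a response, $\langle u,v\rangle$ between responses, and between $1$ and $1+B^2$ on the diagonal.

If $\varepsilon\le1/3$, each within-response correlation is then at least $2/(4+3B^2)\ge\kappa$. The norms cancel in (3), so $|\hat\rho-\rho|\le C\varepsilon$ for every estimate. The tetrad differences of the mean inner products vanish, and all squared norms are at least $2/3$, so $D\le C\varepsilon$. If $\varepsilon>1/3$, the claim is trivial because the intervals lie in $[0,1]$. ∎

### A.3 Theorem 2(a)

Lemma 2 is a volume bound in $K$ real variables, and is the source of the exponent. Lemma 3 reduces the $N$-dimensional problem to that bound. Throughout, $K\ge3$.

**Lemma 2.** *Let $0<c\le1$. For arbitrary real $a_{kl},b_{kl},d_k$, put*

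$$S_{kl}=x_kx_l+a_{kl},\qquad T_{kl}=d_lx_k+d_kx_l+b_{kl}.$$

*Consider the set of $x\in[-1,1]^K$ for which some real $y$ satisfies*

$$c\le S_{kl}\le1,\qquad |S_{kl}-yT_{kl}|\le\varepsilon\qquad\text{for all }k<l. \tag{6}$$

*Its volume is at most $C(\varepsilon^{K-2}+\varepsilon^{K/2})$, where $C$ depends only on $K$ and $c$.*

*Proof.* Put $\omega=c/40$. We may assume $\varepsilon\le c\omega/20$. Then (6) gives $c/2\le yT_{kl}\le2$. With $\zeta_k=x_k-yd_k$,

$$S_{kl}-yT_{kl}=\zeta_k\zeta_l-\gamma_{kl}(y),\qquad \gamma_{kl}(y)=y^2d_kd_l+yb_{kl}-a_{kl}. \tag{7}$$

*Case 1: (6) holds with some $|\zeta_k|>\omega$.* At the cost of a factor $K$, take $k=1$. The number $\tilde y=S_{12}/T_{12}$ depends only on $x_1,x_2$, and $|\tilde y/y-1|\le2\varepsilon/c$. Hence

$$|S_{1l}-\tilde yT_{1l}|\le\frac{5\varepsilon}c,\qquad |x_1-\tilde yd_1|\ge|\zeta_1|-\frac{2\varepsilon}c(1+|\zeta_1|)\ge\frac\omega2.$$

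For fixed $x_1,x_2$ and $l\ge3$, the function $S_{1l}-\tilde yT_{1l}$ is affine in $x_l$ with slope $x_1-\tilde yd_1$. Each such $x_l$ is therefore confined to an interval of length $C\varepsilon$. These points have volume at most $C\varepsilon^{K-2}$.

*Case 2: (6) holds with all $|\zeta_k|\le\omega$.* Let $V$ be the volume of these points, and put $\delta=3\varepsilon$. Let $W_y$ be the set of $x\in[-1,1]^K$ satisfying

$$S_{kl}\ge c,\qquad|S_{kl}-yT_{kl}|\le\delta,\qquad|x_k-yd_k|\le2\omega$$

for all indices. A point that falls in Case 2 with multiplier $y$ belongs to $W_{qy}$ for all $q\in[1,1+\varepsilon]$. By Fubini's theorem,

$$V\log(1+\varepsilon)\le\int\operatorname{vol}(W_y)\,\frac{dy}{|y|}. \tag{8}$$

Fix $y$, so that $x\mapsto\zeta$ is a translation, and consider the part of $W_y$ where $|\zeta_1|$ is largest. Given $\zeta_1$, equation (7) confines each $\zeta_l$ with $l\ge4$ to a set of length at most

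$$\min(2|\zeta_1|,\ 2\delta/|\zeta_1|)\le2\sqrt\delta.$$

The map $(\zeta_1,\zeta_2,\zeta_3)\mapsto g=(\zeta_1\zeta_2,\zeta_1\zeta_3,\zeta_2\zeta_3)$ is two-to-one off the coordinate planes. Its Jacobian has absolute value $2|g_1g_2g_3|^{1/2}$. The admissible triples thus have volume at most

$$\prod_{k<l\le3}\int_{|z-\gamma_{kl}|\le\delta}|z|^{-1/2}\,dz\le C\delta^3\prod_{k<l\le3}(|\gamma_{kl}|+\delta)^{-1/2}.$$

Apply the arithmetic–geometric mean inequality, and sum over the choice of the largest coordinate. This gives

$$\operatorname{vol}(W_y)\le C\delta^{(K+3)/2}\sum_{k<l}\big(|\gamma_{kl}(y)|+\delta\big)^{-3/2}. \tag{9}$$

At any point of $W_y$ we have $|yd_k|\le2$, and so

$$y\gamma_{kl}'(y)=yT_{kl}-yd_l\zeta_k-yd_k\zeta_l\ge c-\delta-8\omega\ge c/2.$$

Thus $1/|y|\le2|\gamma_{kl}'(y)|/c$ whenever $W_y$ is nonempty. Since $\gamma_{kl}$ has degree at most two,

$$\int|\gamma_{kl}'(y)|\big(|\gamma_{kl}(y)|+\delta\big)^{-3/2}dy\le8\delta^{-1/2}.$$

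By (9), the right side of (8) is at most $C\delta^{K/2+1}$. Hence $V\le C\varepsilon^{K/2}$. ∎

In the rest of this section the model is in $\mathcal U_B$, and constants depend only on $K,J,B$.

**Lemma 3.** *Let $\mathcal B_0$ and $\mathcal B$ be semialgebraic sets of $K$-tuples $(z_1,\dots,z_K)$ of vectors with the following properties.*

1. *Membership in $\mathcal B_0$ depends only on the $\langle z_k,z_l\rangle$ with $k\ne l$, and on the inner products of the $z_k$ with three fixed vectors.*
2. *If $(z_k)\in\mathcal B_0$ and all $c_k\in[1/2,1]$, then $(c_kz_k)\in\mathcal B$.*
3. *On $\mathcal B$, $\langle z_k,z_l\rangle\ge\kappa/4$ for $k\ne l$.*
4. *For all vectors $w_1,\dots,w_K$, the set $\{x\in\mathbb R^K:(x_ku+w_k)\in\mathcal B\}$ has volume at most $V$.*

*Then $\Pr\{(X_k/\|X_k\|)_{k\le K}\in\mathcal B_0\}\le CV$.*

*Proof.* A linear image $g\in\mathbb R^d$ of a symmetric log-concave vector has an even log-concave density on the span of its support (Borell 1975). This density does not increase along rays from the origin. Therefore

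$$\Pr(g\in A)\le q^d\Pr(qg\in A)\qquad\text{for all }q\ge1\text{ and Borel }A. \tag{10}$$

The inequality passes to mixtures. It expresses unimodality in the sense of Olshen and Savage (1970).

Let $\mathcal C=\{(c_kz_k):(z_k)\in\mathcal B_0,\ c_k>0\}$. This set is semialgebraic, and membership depends only on the inner products in property 1. Given the other laboratories, the event $(X_k)\in\mathcal C$ involves at most $K+2$ linear forms in $e_k$.

Fix $x\in[1/2,1]^K$, and apply (10) to one laboratory at a time with $q=1/x_k$. Since $\mathcal C$ is invariant under positive rescaling of each vector,

$$\Pr\{(u+e_k)\in\mathcal C\}\le2^{K(K+2)}\Pr\{(x_ku+e_k)\in\mathcal C\}.$$

Averaging over $x$ bounds the probability in the lemma by

$$C\,\mathbb E\operatorname{vol}\{x\in[1/2,1]^K:(x_ku+e_k)\in\mathcal C\}. \tag{11}$$

Now fix the errors and put $M_k=1+\|e_k\|$. For each $x$ in the set in (11), property 2 gives integer powers of two $\sigma_k$ such that $((x_ku+e_k)/\sigma_k)\in\mathcal B$. By property 3, the numbers $\tau_k=\sigma_k/M_k$ satisfy $\tau_k\tau_l\le4/\kappa$ for $k\ne l$. By property 4, a given $\sigma$ accounts for volume at most $V\prod_kM_k\prod_k\tau_k$.

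It remains to sum $\prod_k\tau_k$ over the admissible $\sigma$. Those with all $\tau_k\le1$ contribute at most $2^K$. Those with $\tau_k=\tau>1$, for a given $k$, contribute at most $\tau\{8/(\kappa\tau)\}^{K-1}$. Since $K\ge3$, this has a bounded sum over the geometric sequence of possible $\tau$. So (11) is at most $CV\,\mathbb E\prod_kM_k\le CV(1+B)^K$. ∎

Let $\Omega_1$ and $\Omega_2$ be the events that all mRNA correlations and all protein correlations, respectively, are at least $\kappa$. On these events write $z_k=X_k/\|X_k\|$. For a finite collection of numbers, $\operatorname{osc}$ denotes the maximum minus the minimum.

**Lemma 4.** *For a fixed symmetric matrix $A$ of rank at most two, a fixed vector $w$, and $t>0$,*

$$\Pr\big\{\Omega_1,\ |\operatorname{tr}(Q_{12}A)-u'Au|>t\operatorname{osc}_{k<l\le K}\operatorname{tr}(Q_{kl}A)\big\}\le Ct^{-\nu(K)}, \tag{12}$$

$$\Pr\big\{\Omega_1,\ |\langle u,w\rangle|>t\max_{k\le K}|\langle z_k,w\rangle|\big\}\le Ct^{-K}. \tag{13}$$

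*Proof.* We may take $t\ge1$. Put $A_0=A-(u'Au)I_N$. On the event in (12), the choice $y=1/\operatorname{tr}(Q_{12}A_0)$ gives, for all $k\ne l$,

$$|\langle z_k,u\rangle|\le1,\qquad\kappa\le\langle z_k,z_l\rangle\le1,\qquad|\langle z_k,z_l\rangle-y\,z_k'A_0z_l|\le1/t.$$

Let $\mathcal B_0$ be the set of tuples satisfying these conditions for some $y$. Define $\mathcal B$ likewise, with $\kappa/4$ in place of $\kappa$. Properties 1–3 hold, the fixed vectors being $u$ and two vectors spanning the range of $A$.

For property 4, a translation of $x$ lets us assume $w_k\perp u$. Since $u'A_0u=0$, at $z_k=x_ku+w_k$ we have

$$\langle z_k,z_l\rangle=x_kx_l+\langle w_k,w_l\rangle,\qquad z_k'A_0z_l=d_lx_k+d_kx_l+w_k'A_0w_l,$$

where $d_k=u'A_0w_k$. Lemma 2 gives $V\le Ct^{-\nu(K)}$, and Lemma 3 gives (12).

For (13), assume $\langle u,w\rangle\ne0$. Define $\mathcal B_0$ by $\langle z_k,z_l\rangle\ge\kappa$ for $k\neq l$ and $|\langle z_k,w\rangle|\le|\langle u,w\rangle|/t$. Define $\mathcal B$ with $\kappa/4$. Lemma 3 applies with $V=(2/t)^K$. ∎

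*Proof of Theorem 2(a).* Take $t\ge1$ and fix a protein pair $b$. If $\rho\notin H_t$, then $\Omega_1\cap\Omega_2$ holds and

$$|\hat\rho_{12,b}-\rho_b|>tD/2\qquad\text{or}\qquad|\rho_b-\rho|>tD/2. \tag{14}$$

Consider the first alternative. On $\Omega_1\cap\Omega_2$ we have $|r_{kj}/r_{kl}-r_{k'j}/r_{k'l}|\le D/\kappa^2$. Replacing one mRNA laboratory in (3) thus changes the estimate by at most $D/\kappa^3$, so $\operatorname{osc}_{kl}\hat\rho_{kl,b}\le2D/\kappa^3$. Condition on the protein data and apply (12) with $A=Q_b$. The first alternative has probability at most $Ct^{-\nu(K)}\le Ct^{-\nu}$.

For the second alternative, let $R=\operatorname{osc}_{jh}\rho_{jh}$. Put $Z=|\rho_b-\rho|/R$ on $\Omega_2$, with $0/0=0$, and put $Z=0$ elsewhere. Applying (12) to the protein laboratories with $A=uu'$ gives

$$\Pr(Z>q)\le Cq^{-\nu}\qquad(q>0).$$

Some two protein pairs that share a laboratory satisfy $|\rho_{jh}-\rho_{jh'}|\ge R/2$. Put $w=r_{jh'}z_h-r_{jh}z_{h'}$, which depends only on the protein data and $u$. Then

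$$\rho_{jh}-\rho_{jh'}=\frac{\langle u,z_j\rangle\langle u,w\rangle}{r_{jh}r_{jh'}},$$

so $R\le2|\langle u,w\rangle|/\kappa^2$. For every $k\le K$, the number $\langle z_k,w\rangle$ is a tetrad difference, so its absolute value is at most $D$. The second alternative therefore implies

$$|\langle u,w\rangle|>\frac{\kappa^2t}{4Z}\max_{k\le K}|\langle z_k,w\rangle|.$$

By (13), its probability given the protein data is at most $C\min\{1,(Z/t)^K\}$. Finally, since $K>\nu$,

$$\mathbb E\min\{1,(Z/t)^K\}=\int_0^1Kq^{K-1}\Pr(Z>qt)\,dq\le Ct^{-\nu}.$$

This proves the coverage bound. The bound on the radius follows from (4). ∎

### A.4 Theorems 1(b), 2(b) and 2(c)

By symmetry, take $K=m$. Fix $\theta\in U$ and generate $L_1,L_2,E_k$ as under $P_\theta$. Independently, draw $W\sim\mathcal N(0,I_N)$ and independent scalars $g_k$. Laboratories not mentioned below report as under $P_\theta$.

Each construction can be read in two ways. Given $g$, the genes are independent and identically distributed centered normal vectors, with joint law $P^g$. Given $(L_1,L_2,W)$, the data follow (1) with symmetric errors. The estimand $\rho$ is then the squared sample correlation of $N$ normal pairs, whose squared population correlation we call $\rho^*$.

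When the $g_k$ are normal and the perturbation is small, this conditional model lies in $\mathcal G_B$ with probability tending to one. In every construction, an interval of the assumed level thus satisfies

$$\Pr(\rho\notin I)\le\alpha+o(1). \tag{15}$$

*Theorem 1(b).* Let the $g_k$ be random signs. For a small fixed $\delta>0$, put

$$X_k=G_k\{L_1+\sqrt\delta\,(1+g_k)W\}+E_k\qquad(k\le K). \tag{16}$$

The true mRNA profile is $L_1+\sqrt\delta\,W$, so $\rho^*=\psi^2/(1+\delta)$.

If at most one of these signs is positive, then $P^g=P_{\theta'}$, where $\theta'$ differs from $\theta$ in at most one error variance. If all are positive, then $P^g=P_{\theta'}$ with $\psi'^2=\psi^2/(1+4\delta)$. For small $\delta$, all these $K+2$ patterns have $\theta'\in U$ and $\psi'^2\ne\rho^*$. On each of them, a consistent interval misses $\rho$ with probability tending to one. So (15) gives $\alpha\ge(K+2)2^{-K}$. ∎

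*Theorem 2(b).* Let the $g_k$ be standard normal, and put $\delta=\lambda N^{-1/2}$ for a fixed $\lambda\ge1$. We construct an event for $g$ of probability at least $c\lambda^{-\nu}$, with $c>0$ depending only on $\theta$, on which the following holds for large $N$. There is $\theta'\in U$ such that

$$\|P^g-P_{\theta'}\|_{\mathrm{TV}}\le\tfrac14,\qquad|\psi'^2-\rho^*|\ge\frac{\psi^2\delta}{1+\delta}. \tag{17}$$

For the first condition, it suffices that the two covariance matrices of a gene lie near that of $P_\theta$ and differ entrywise by a small enough multiple of $N^{-1/2}$. This follows from the normal Kullback–Leibler formula and Pinsker's inequality. Below, $b\le1$ is a small constant depending on $\theta$.

If $K\ge4$, use (16) and the event that $|1+g_k|\le b/\sqrt\lambda$ for all $k\le K$. Its probability is at least $c\lambda^{-K/2}$. On it, the covariances differ from those of $P_\theta$ by at most $Cb^2N^{-1/2}$. So (17) holds with $\theta'=\theta$.

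If $K=3$, put

$$X_k=G_k(L_1+\sqrt\delta\,g_kW)+E_k\quad(k=1,2),\qquad X_3=G_3\Big(L_1+\delta g_3\frac{L_1-\psi L_2}{1-\psi^2}\Big)+E_3.$$

Here $\rho^*=\psi^2$. Given $g$, the covariances between the two responses are unchanged. The covariance of laboratories 1 and 2 is multiplied by $q=1+\delta g_1g_2$, and the other two mRNA covariances by $1+\delta g_3$.

Take the event that $g_1,g_2\in[1,2]$ and $|g_3-g_1g_2|\le b/\lambda$. Its probability is at least $c/\lambda$. Define $\theta'$ by $G_k'=G_k\sqrt q$ for $k\le3$ and $\psi'=\psi/\sqrt q$, with error variances chosen to match the diagonal. Then $\theta'\to\theta$, and the covariances of $P^g$ and $P_{\theta'}$ differ by at most $CbN^{-1/2}$. So (17) holds.

Now suppose $\ell_N(I,U)<\psi^2\delta/3$ along a subsequence. By (17), with probability at least $c\lambda^{-\nu}/4$, the interval contains no point within $\psi^2\delta/2$ of $\rho^*$. Also, $\sqrt N(\rho-\rho^*)$ is asymptotically centered normal with variance $4\psi^2(1-\psi^2)^2\le1$. Thus (15) gives

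$$\alpha\ge\frac c4\lambda^{-\nu}-2\exp(-\psi^4\lambda^2/8).$$

Choose $\lambda=\{c/(8\alpha)\}^{1/\nu}$. The right side is then $2\alpha-o(\alpha)$ as $\alpha\to0$, a contradiction for small $\alpha$. Hence $\liminf_N\sqrt N\,\ell_N(I,U)\ge\psi^2\lambda/3$. ∎

*Theorem 2(c).* Here $K=2$. Add $g_kL_2$ to the report of every laboratory, with $g_k\sim\mathcal N(0,\tau\xi_k)$. Given the profiles, the error covariance matrices are $\xi_k(I_N+\tau L_2L_2')$, which are proportional. Also $\rho^*=\psi^2$.

Put $h=\psi(G_1g_2+G_2g_1)+g_1g_2$. For small $g$, define

$$\psi'^2=\frac{G_1G_2\psi^2+h}{G_1G_2+h},\qquad G_k'=\frac{G_k\psi+g_k}{\psi'}\quad(k\le2),\qquad G_j'=G_j+g_j\quad(j>2).$$

Give $\psi'$ the sign of $\psi$, and choose the error variances to match the diagonal. Comparing covariances shows that $P^g=P_{\theta'}$ exactly. Moreover $\theta'\to\theta$ as $g\to0$, and

$$\psi'^2-\psi^2=\frac{(1-\psi^2)h}{G_1G_2+h}\ne0\quad\text{almost surely.}$$

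Since $\alpha<1/2$, we can choose $\tau$ and then $\ell>0$ so small that

$$\Pr\{\theta'\in U,\ |\psi'^2-\psi^2|>2\ell\}>2\alpha.$$

If $\ell_N(I,U)<\ell$ along a subsequence, the interval misses $\rho$ with at least half this probability, up to $o(1)$. This contradicts (15). ∎

### A.5 Theorem 3

We use inverse probability weights, with a second laboratory as an instrument. This device is taken from Wang, Shao and Kim (2014) and Li et al. (2023).

Let $M$ collect the averages over genes of $X_{ik}$, $X_{ik}^2$ and $X_{ik}X_{il}$, so that $I=I(M)$. For a candidate $\eta'$, put $w_{ik}=O_{ik}/\pi_{\eta_k'}(X_{ik})$. Define $\hat M(\eta')$ by weighting these three terms by $w_{ik}$, $w_{ik}$ and $w_{ik}w_{il}$, respectively. For each $k$, choose another laboratory $k'$ measuring the same response, and put

$$\hat g_k(\eta')=\frac1N\sum_i(w_{ik}-1)\,O_{ik'}\big(1\{X_{ik'}>0\},\ 1\{X_{ik'}\le0\}\big).$$

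*Coverage.* Given the complete data, $\hat M(\eta)-M$ and $\hat g(\eta)$ are averages of independent centered vectors. The conditional second moment of the $i$th vector is at most $C\sum_k\exp(X_{ik}^2/\Lambda^2)$. By Chebyshev's inequality, with probability at least $1-\beta$ both averages have norm at most

$$\tau=C(K,J,\Lambda)/\sqrt{\beta N}.$$

Call $\eta'$ *retained* if $\max_k\|\eta_k'\|\le\Lambda$ and $\|\hat g(\eta')\|\le\tau$. Let $\tilde I$ be the convex hull of the union of the $I(M')$, over moment vectors $M'$ within $\tau$ of $\hat M(\eta')$ for some retained $\eta'$. On the event just described, $\tilde I\supset I(M)$.

*Radius.* Under $P_\theta$, let $g=\mathbb E\hat g$. The two components of $g_k(\eta')$ are

$$\int\Big\{\frac1{\pi_{\eta_k'}(x)}-\frac1{\pi_{\eta_k}(x)}\Big\}\pi_{\eta_k}(x)f_\pm(x)\,dx,\qquad f_\pm(x)=\int_{\pm y>0}\pi_{\eta_{k'}}(y)\,\varphi(x,y)\,dy,$$

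where $\varphi$ is the density of $(X_{ik},X_{ik'})$. It has the form $a(x)b(y)e^{cxy}$ with $c>0$, so $f_+/f_-$ is strictly increasing.

A nonzero continuous function $h$ with at most one sign change cannot integrate to zero against both $\pi_{\eta_k}f_+$ and $\pi_{\eta_k}f_-$. This is clear if it has no sign change. If it changes sign at $x_0$, then $h\{f_+-f_-\,f_+(x_0)/f_-(x_0)\}$ has constant sign and is not identically zero.

For $\eta_k'\ne\eta_k$, the function $1/\pi_{\eta_k'}-1/\pi_{\eta_k}$ is of this kind. So is its derivative at $\eta_k$ in any nonzero direction. Hence $\eta$ is the only zero of $g$, and the derivative there is nonsingular. By compactness, $\|g(\eta')\|\ge c'\|\eta'-\eta\|$ on the candidate set, for some $c'>0$.

The summands of $\hat g$ and $\hat M$ are square-integrable and Lipschitz in $\eta'$, with square-integrable Lipschitz constants. These averages are therefore uniformly within $O_P(N^{-1/2})$ of their means (van der Vaart 1998, Example 19.7). It follows that every retained $\eta'$ is within $O_P(N^{-1/2})$ of $\eta$, and every $M'$ used in $\tilde I$ is within $O_P(N^{-1/2})$ of the population moments.

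At the population moments, the within-response correlations exceed $\kappa$ and $I=\{\psi^2\}$. The endpoints of $I$ are Lipschitz in a neighborhood of that point, which completes the proof. ∎
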